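# Batch Mode Adaptive Submodular Optimization: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Krause (2013) study BATCHGREEDY, a policy that covers an adaptive submodular function by selecting $k$ items at a time. Their main theorem bounds its worst-case and expected cost against the best batch policy.

We prove the worst-case bound from two elementary inequalities, with a smaller constant and against fully sequential policies. The expected-cost bound is false as stated: we give instances with quota $Q$ on which the ratio is linear in $Q$ instead of logarithmic. The same short proof shows that this bound becomes true when $\ln Q$ is replaced by the logarithm appearing in the worst-case bound. We also prove it exactly as stated under a condition satisfied by both of the original applications.

## 1. Introduction

When labels or experiments are ordered in batches, each item must be chosen before the outcomes of the others in its batch are known. BATCHGREEDY fills a batch greedily, averaging over these pending outcomes. Theorem 1 of Chen & Krause (2013), hereafter CK, asserts that this is within a logarithmic factor of the best batch policy, both in the worst case and in expectation.

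Their proof treats each batch as a single item of a new problem, and argues that the new problem is adaptive submodular (CK Lemma 3). It then applies two coverage theorems of Golovin & Krause (2011) and the maximization guarantee of Nemhauser et al. (1978).

In this paper, we analyze the policy directly. We track one quantity, the probability of the observations so far times the utility still missing, and show that every batch shrinks it, whatever the batch reveals. The proof (Appendix A) needs no auxiliary problem and no external theorem. It also never compares the greedy batch with an optimal batch.

We do not prove both halves of CK Theorem 1 as printed, because **its expected-cost half is false**. So is CK Lemma 3, on which the published proofs of both halves depend.

Our contributions are:

- a short proof of the worst-case bound in a stronger form, which also gives a corrected expected-cost bound (Theorem 1);
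- a counterexample to the original expected-cost bound (Theorem 2);
- a proof of that original bound when the gains of whole batches diminish, as they do in both applications (Theorem 3); and
- a short proof of CK's second theorem, on independent outcomes, with a smaller constant (Theorem 4).

## 2. Problem Statement and Applications

We recall CK's two applications, and then the model that contains them.

### 2.1. Motivating applications

**Pool-based batch mode active learning** A hypothesis is drawn uniformly from a finite set $\mathcal H$ of distinct labelings of a pool. Selecting an example reveals its label. The utility is the number of hypotheses ruled out, and the quota is $|\mathcal H|-1$.

**Multi-stage influence maximization** Selecting a node reveals the random set of nodes it influences. In CK's model these sets are independent. The utility is the size of their union, capped at the quota.

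### 2.2. General Problem Statement

**Adaptive submodular optimization** Each item $s$ of a finite set $\mathcal V$ has a random outcome $Y_s$ in a finite set $\mathcal O$. Write $Y_A=\{(s,Y_s):s\in A\}$. A *state* is a set $S\subseteq\mathcal V\times\mathcal O$ with $P(S):=\Pr[S\subseteq Y_{\mathcal V}]>0$. Conditioning on $S$ means conditioning on this event. Let $\delta$ be the smallest positive probability of a value of $Y_{\mathcal V}$, so that $P(S)\ge\delta$ for every state.

The utility $f:2^{\mathcal V\times\mathcal O}\to\mathbb N$ is monotone and submodular, with $f(\emptyset)=0$ and $f(Y_{\mathcal V})=Q\ge1$ almost surely. Define the *residual* and the *gain* of a set $A$ by

$$r(S)=Q-f(S),\qquad \Delta(A\mid S)=\mathbb E[f(S\cup Y_A)-f(S)\mid S].$$

Both are nonnegative. We assume *adaptive submodularity*: $\Delta(s\mid S')\le\Delta(s\mid S)$ for every single item $s$ and all states $S\subseteq S'$. These are CK's standing assumptions.

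**Batch selection** A policy is a decision tree that selects items and branches on their outcomes. A node is therefore reached exactly when the observations on its path hold. A policy is *feasible* if it reaches utility $Q$ almost surely.

The cost of a run is the number of items selected, and $\mathrm{cost}_{ac}$ and $\mathrm{cost}_{wc}$ denote its expectation and maximum. A *batch policy* selects $k\le|\mathcal V|$ items at each node and pays $k$ for them. The optimal costs of feasible batch policies are $OPT_{ac,k}$ and $OPT_{wc,k}$.

## 3. Batch Selection: The Greedy Algorithm and Its Guarantees

At state $S$, with the outcomes of $A$ still pending, the gain of an item $s$ is

$$\Delta(s\mid A,S):=\Delta(A\cup\{s\}\mid S)-\Delta(A\mid S)=\mathbb E\big[\Delta(s\mid S\cup Y_A)\,\big|\,S\big].\tag{3.1}$$

> **Algorithm 1** BATCHGREEDY (CK), denoted $\pi_G$.
>
> Start from $S=\emptyset$. While $r(S)>0$:
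> 1. Set $A_0=\emptyset$. For $i=1,\dots,k$, choose $s_i$ maximizing $\Delta(s\mid A_{i-1},S)$ and set $A_i=A_{i-1}\cup\{s_i\}$.
> 2. Observe the batch $A=A_k$ and replace $S$ by $S\cup Y_A$.

Ties are broken by any fixed rule. We write $S_t$ for the state after $t$ batches and $T$ for the number of batches used.

CK Theorem 1 consists of the two claims

$$\mathrm{cost}_{ac}(\pi_G)\le OPT_{ac,k}\,\frac{e}{e-1}\,(\ln Q+1),\tag{AC}$$

$$\mathrm{cost}_{wc}(\pi_G)\le OPT_{wc,k}\,\frac{e}{e-1}\Big(\ln\frac Q\delta+1\Big).\tag{WC}$$

Our main result treats the two costs together.

**Theorem 1.** *Let $\pi$ be any feasible policy, possibly fully sequential. Let the random variable $C$ be the larger of $k$ and the cost of running $\pi$. Then*

$$\mathrm{cost}_{wc}(\pi_G)\le k+(\max C)\log_2\frac Q\delta,\qquad \mathrm{cost}_{ac}(\pi_G)\le k+\mathbb E[C]\log_2\frac Q\delta .$$

A feasible batch policy always pays at least $k$. Taking $\pi$ to be an optimal one, both approximation ratios are at most $\log_2(Q/\delta)+1$. Since $1/\ln2<1.45<e/(e-1)$, **this proves (WC) in full**. It also proves (AC) with $Q/\delta$ in place of $Q$.

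The idea is as follows. Suppose a batch has an outcome of probability $p$ after which some item still has gain $h$. That item was worth at least $ph$ at each of the $k$ greedy steps, so the batch had expected gain at least $kph$. Hence an outcome that leaves much work undone must have been unlikely.

The comparison with sequential policies needs no independence. In active learning $Q/\delta<|\mathcal H|^2$, so under either measure the cost is at most $k+2(OPT+k)\log_2|\mathcal H|$, where $OPT$ is the sequential optimum.

Next, we show that (AC) has to be changed.

**Theorem 2.** *For every $Q\ge3$ there is an instance satisfying all assumptions of Section 2.2, with $k=Q$ and $\delta=Q^{-3Q}$, such that under every tie-breaking rule*

$$OPT_{ac,k}\le2k\qquad\text{and}\qquad\mathrm{cost}_{ac}(\pi_G)>(Q-2)k.$$

For $Q=14$ the ratio exceeds $6$, while (AC) allows less than $5.76$. No polylogarithmic function of $Q$ bounds the ratio. These instances have $\log(Q/\delta)=\Theta(Q\log Q)$, so Theorem 1 is tight on them up to a factor $O(\log\log(Q/\delta))$.

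In the counterexample, observations can raise the gain of a batch, although they cannot raise the gain of any single item. Excluding this restores (AC).

**Theorem 3.** *Suppose that*

$$\Delta(A\mid S')\le\Delta(A\mid S)\quad\text{for all }|A|=k\text{ and all states }S\subseteq S'.\tag{3.2}$$

*Then, with $\rho=1-(1-1/k)^k>1-1/e$,*

$$\mathrm{cost}_{ac}(\pi_G)\le OPT_{ac,k}\,\rho^{-1}(\ln Q+1),$$

*so (AC) holds. Condition (3.2) is satisfied when $k=1$, when the outcomes are independent, and in the active learning problem of Section 2.1.*

Finally, under independence the residual decays in expectation without the probability factor.

**Theorem 4.** *Suppose the outcomes are independent. Let $\pi$ be any feasible policy, let $W=\max\{k,\mathrm{cost}_{wc}(\pi)\}$, and let $0<\beta\le Q$. Stop $\pi_G$ after at most $\lceil (W/k)\log_2(Q/\beta)\rceil$ batches. Then its expected utility is at least $Q-\beta$, it reaches $Q$ with probability at least $1-\beta$, and its worst-case cost is at most*

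$$W\Big(\log_2\frac Q\beta+1\Big).$$

This implies CK Theorem 2, where, as in their proof, the target $Q-\beta$ refers to expected utility. The constant improves from $(e/(e-1))^2\approx2.50$ to $1/\ln2\approx1.44$.

The four theorems are proved in Appendices A–D.

## 4. Related Work

**Sequential adaptive submodular cover** The framework is due to Golovin & Krause (2011). Lemma 5 below is their standard comparison inequality (their Lemma A.9), which we reprove. Nan & Saligrama (2017) found an error in their proof of a $1+\ln Q$ expected-cost ratio, and Harris & Nagarajan (2024) refuted that ratio for non-uniform costs.

Al-Thani et al. (2022) prove the ratio $4(1+\ln Q)$ in general, and Hellerstein et al. (2021) prove $1+\ln Q$ for independent outcomes. Theorem 3 with $k=1$ gives $1+\ln Q$ for unit costs, so the failure in Theorem 2 is caused by batching alone. The proof of Theorem 3 uses summation by parts in the manner of Wolsey (1982). Like Esfandiari et al. (2021), it exploits the decrease of the best available gain along a run.

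**Scenario-based cover** Our potential is, up to scaling, the residual of the "OR" utility of Grammel et al. (2016). A related construction appears in Guillory & Bilmes (2010). Those authors run their algorithms on the modified utility. Here the algorithm is unchanged, and the product appears only in the analysis.

**Limited adaptivity** Esfandiari et al. (2021) and Ghuge et al. (2021) compete with sequential policies in few rounds, using other algorithms with variable batch sizes. The lower bound of Esfandiari et al. counts the classes hit in a random partition with geometrically varying class sizes. Our counterexample adapts that construction. We arrange the classes along a tree and add a worthless item that reveals the partition. Informative items of low gain are a familiar obstacle for greedy policies; see Fujii & Sakaue (2019). Condition (3.2) is the restriction to fixed batches of the policy-adaptive submodularity of Fujii & Kashima (2016).

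**Independent outcomes** CK derive their second theorem from the adaptivity gap of Asadpour et al. (2008), through a Poisson process and pipage rounding. D'Angelo et al. (2020) avoid these tools in the maximization problem by running the optimal policy on an independent copy of the outcomes. Appendix D uses their device.

## 5. Conclusions

The worst-case guarantee for BATCHGREEDY follows from two short inequalities and one potential. The same argument bounds the expected cost and allows a fully sequential competitor. A logarithmic expected-cost ratio in $Q$ alone is false under adaptive submodularity, but it holds when the gains of batches diminish. In particular, CK's stated guarantees are valid for both applications of Section 2.1.

## A. Proof of Theorem 1

Let $h(S)=\max_s\Delta(s\mid S)$ and $\Phi(S)=P(S)\,r(S)$.

**Lemma 5.** *Every state $S$ satisfies $r(S)\le h(S)\,\mathbb E[C\mid S]$.*

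*Proof.* Condition on $S$, run $\pi$ from its root, and add its observations to $S$ one at a time. The utility rises by $r(S)$ in total. A step that selects $s$ after observing $U$ has expected increment $\Delta(s\mid S\cup U)\le\Delta(s\mid S)\le h(S)$. The expected number of steps is at most $\mathbb E[C\mid S]$. $\square$

**Lemma 6.** *If one greedy batch can lead from state $S$ to state $S'$, then*

$$\Phi(S)\ge\Phi(S')+k\,P(S')\,h(S').$$

*Proof.* Given $S$, the batch $A$ leads to $S'$ with probability $p=P(S')/P(S)$. On this event $S\cup Y_{A_{i-1}}\subseteq S'$ for every $i$. Let $s$ attain $h(S')$. The greedy rule, (3.1) and adaptive submodularity give

$$\Delta(s_i\mid A_{i-1},S)\ \ge\ \mathbb E\big[\Delta(s\mid S\cup Y_{A_{i-1}})\,\big|\,S\big]\ \ge\ p\,h(S').$$

Summing over $i$,

$$kp\,h(S')\le\Delta(A\mid S)=r(S)-\mathbb E[r(S\cup Y_A)\mid S]\le r(S)-p\,r(S').$$

Multiply by $P(S)$. $\square$

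*Proof of Theorem 1.* For $1\le t<T$ put $c_t=\mathbb E[C\mid S_t]\ge k$. The two lemmas, and the inequality $1+x\ge2^x$ on $[0,1]$, give

$$\Phi(S_{t-1})\ge(1+k/c_t)\,\Phi(S_t)\ge2^{k/c_t}\,\Phi(S_t).$$

Now $\Phi(S_0)=Q$, and $\Phi(S_t)\ge\delta$ for $t<T$ because $r(S_t)$ is a positive integer. Hence on every run

$$\sum_{1\le t<T}\frac{k}{c_t}\le\log_2\frac Q\delta.\tag{A.1}$$

Since $c_t\le\max C$, the run is finite and $k(T-1)\le(\max C)\log_2(Q/\delta)$. This is the worst-case bound.

For the expected cost, multiply (A.1) by $C$ and take expectations. At each nonterminal state $S_t$ we have $\mathbb E[C/c_t\mid S_t]=1$, so the $t$-th term becomes $k\Pr[t<T]$. Thus $k\,\mathbb E[T-1]\le\mathbb E[C]\log_2(Q/\delta)$. $\square$

## B. Proof of Theorem 2

**The instance** Let $k=Q$ and $L=Q^3$. Draw a hidden word $\theta$ uniformly from $\{1,\dots,L\}^Q$. The items are all words $x\in\{1,\dots,L\}^Q$ and one further item $\star$.

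- A word $x$ returns the prefix of $\theta$ up to and including the first position where $x$ and $\theta$ differ. It returns all of $\theta$ if $x=\theta$.
- The item $\star$ returns $\theta$.

Let $f(S)$ be the number of distinct lengths among the outcomes of *words* in $S$. The item $\star$ contributes nothing. This is a coverage function, so it is normalized, monotone and submodular. Every length $1,\dots,Q$ is returned by some word, so $f(Y_{\mathcal V})=Q$. Also $\delta=L^{-Q}=Q^{-3Q}$.

**Adaptive submodularity** Let $u$ be a prefix of length $j$ returned by a word in a state $S$. A word $x$ returns the same length exactly when it agrees with $u$ in the first $j-1$ positions and either $x_j\ne u_j$ or $j=Q$. This depends only on $x$ and $u$.

Hence the increment $f(S\cup\{(x,Y_x)\})-f(S)$ is the same for all $\theta$ consistent with $S$, and it equals $\Delta(x\mid S)$. For states $S\subseteq S'$, evaluate both increments at one $\theta$ consistent with $S'$. Submodularity gives $\Delta(x\mid S')\le\Delta(x\mid S)$. The gain of $\star$ is always zero.

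**The optimum** Put $\star$ in the first batch. Once $\theta$ is known, a second batch can contain one word for each missing length. So $OPT_{ac,k}\le2k$.

**The greedy policy** Call $S_t$ *slow* if $\star$ has not been selected and the lengths seen are exactly $1,\dots,t$. The state $S_0$ is slow.

Suppose $S_t$ is slow and $t\le Q-2$. Let $u$ be the known prefix of length $t$. All outcomes in $S_t$ are determined by $u$, so $\theta$ is conditionally uniform among the extensions of $u$. Only words extending $u$ can have positive gain, and none of them has been selected yet.

Suppose the current partial batch consists of fewer than $k$ such words. Some letter $a$ occurs in position $t+1$ of none of them. If $\theta_{t+1}=a$, they all return length $t+1$, while a word beginning with $ua$ returns a greater length. That word therefore has positive gain (3.1). So the next greedy item also has positive gain, and it must be a new word extending $u$.

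The completed batch thus consists of $k$ new words extending $u$. With probability at least $1-k/L$, none of them has $\theta_{t+1}$ in position $t+1$. In that case $S_{t+1}$ is slow.

It follows that $S_0,\dots,S_{Q-1}$ are all slow with probability at least $1-(Q-1)k/L>1-1/Q$. On this event $\pi_G$ selects at least $(Q-1)k$ distinct items. Therefore

$$\mathrm{cost}_{ac}(\pi_G)\ge(1-1/Q)(Q-1)k>(Q-2)k.\qquad\square$$

**Where the published proof fails** Take $x=111\cdots1$, $x'=211\cdots1$ and $z=121\cdots1$. The batch $\{x,x'\}$ initially has gain $1+2/L$. After the batch $\{\star,z\}$ has revealed $\theta=x$, its gain is $2$. This contradicts CK Lemma 3.

The proof of that lemma writes the gain of a batch as a sum of expected single-item gains. Each integrand does decrease under further observations, but the distribution over which it is averaged also changes.

## C. Proof of Theorem 3

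Let $N$ be the number of batches used by a batch policy of least expected cost, so $OPT_{ac,k}=k\,\mathbb E[N]$. Put $g(S)=\max_{|A|=k}\Delta(A\mid S)$. By (3.2), $g$ does not increase as $S$ grows.

**Lemma 7.** *Assume (3.2), and let $S$ be a state with $r(S)>0$. Then:*

1. *$r(S)\le g(S)\,\mathbb E[N\mid S]$;*
2. *$1\le g(S)\le Q$;*
3. *the greedy batch at $S$ has gain at least $\rho\,g(S)$.*

*Proof.* (1) Repeat the proof of Lemma 5 with whole batches as steps. By (3.2), each step has expected increment at most $g(S)$.

(2) The upper bound is immediate. For the lower bound, take a maximal state $S'\supseteq S$ with $r(S')>0$. Some item $s$ is unobserved in $S'$, since $f(Y_{\mathcal V})=Q$. By maximality, every possible outcome of $s$ completes the quota. Hence $g(S)\ge\Delta(s\mid S)\ge\Delta(s\mid S')=r(S')\ge1$.

(3) This is the argument of Nemhauser et al. (1978). The function $\Delta(\cdot\mid S)$ is an average of monotone submodular functions. With $v_i=\Delta(A_i\mid S)$, adding a best batch to $A_i$ shows that $g(S)\le v_i+k(v_{i+1}-v_i)$. So each greedy step multiplies the gap $g(S)-v_i$ by at most $1-1/k$. $\square$

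*Proof of Theorem 3.* Write $r_t=r(S_t)$ and $g_t=g(S_t)$. By part (3), and summation by parts with $r_T=0$,

$$\rho\,\mathbb E[T]\le\mathbb E\sum_{0\le t<T}\frac{r_t-r_{t+1}}{g_t}=\mathbb E\Big[\frac{r_0}{g_0}+\sum_{1\le t<T}\frac{r_t}{g_t}\Big(1-\frac{g_t}{g_{t-1}}\Big)\Big].$$

Here $r_t/g_t\le\mathbb E[N\mid S_t]$ by part (1), and $0\le1-g_t/g_{t-1}\le\ln(g_{t-1}/g_t)$. This logarithm and the event $t<T$ are determined by the first $t$ batches. The tower property and part (2) therefore give

$$\rho\,\mathbb E[T]\le\mathbb E\Big[N\Big(1+\sum_{1\le t<T}\ln\frac{g_{t-1}}{g_t}\Big)\Big]\le\mathbb E[N]\,(1+\ln Q).$$

Multiplying by $k/\rho$ proves the bound.

It remains to check (3.2) in the three stated cases. For $k=1$ it is adaptive submodularity.

For independent outcomes, let $B$ be the part of $A$ unobserved in $S'$. Then $Y_B$ has the same law given $S$ as given $S'$. Submodularity and monotonicity give $\Delta(A\mid S')=\Delta(B\mid S')\le\Delta(B\mid S)\le\Delta(A\mid S)$.

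For active learning we follow the single-query calculation of Golovin & Krause (2011). Let $n_z$ count the hypotheses consistent with $S$ that give $A$ the labeling $z$, and let $m=\sum_zn_z$. Then $\Delta(A\mid S)=m-\sum_zn_z^2/m$. Its partial derivative in $n_z$ is

$$1-\frac{2n_z}{m}+\frac{\sum_wn_w^2}{m^2}\ge\Big(1-\frac{n_z}{m}\Big)^2\ge0.$$

Passing from $S$ to $S'$ can only decrease each $n_z$, which proves (3.2). $\square$

## D. Proof of Theorem 4

**Lemma 8.** *Under the assumptions of Theorem 4, the greedy batch $A$ at a state $S$ satisfies*

$$\mathbb E[r(S\cup Y_A)\mid S]\le\frac Wk\,\Delta(A\mid S).$$

*Proof.* Condition on $S$ throughout; the outcomes remain independent. Put

$$d_i=\Delta(s_i\mid A_{i-1},S),\qquad G=\sum_id_i=\Delta(A\mid S),\qquad d=\min_id_i\le G/k.$$

Let $Z=S\cup Y_A$, let $Y'$ be an independent copy of $Y$ under the conditional law, and define

$$w_s=\mathbb E\big[f(Z\cup\{(s,Y'_s)\})-f(Z)\big].$$

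If $s\notin A_{i-1}$, then $(Y_{A_{i-1}},Y'_s)$ and $(Y_{A_{i-1}},Y_s)$ have the same law. Submodularity then gives $w_s\le\Delta(s\mid A_{i-1},S)\le d_i$. Thus $w_s\le d$ for $s\notin A$, and $w_s\le d_i$ if $s$ first enters the batch at step $i$. Consequently $\sum_s(w_s-d)^+\le G-kd$.

Run $\pi$ on $Y'$, and let $p_s$ be the probability that it selects $s$. Then $\sum_sp_s\le W$. Adding its observations to $Z$ yields utility at least $Q$, and the event that it selects $s$ is independent of $(Z,Y'_s)$. By submodularity,

$$\mathbb E[r(Z)]\le\sum_sp_sw_s\le Wd+(G-kd)\le\frac WkG,$$

where the last step uses $W\ge k$ and $d\le G/k$. $\square$

*Proof of Theorem 4.* Since $\Delta(A\mid S)=r(S)-\mathbb E[r(S\cup Y_A)\mid S]$, Lemma 8 shows that each batch divides the expected residual by at least $1+k/W\ge2^{k/W}$. Finished runs keep residual zero.

After $\ell=\lceil(W/k)\log_2(Q/\beta)\rceil$ batches, the expected residual is therefore at most $\beta$. The residual is a nonnegative integer, so it is nonzero with probability at most $\beta$. The cost is at most $k\ell\le W\log_2(Q/\beta)+k$, and $k\le W$. $\square$
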